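# An almost-everywhere maximum principle with state constraints for BV vector fields with bounded divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a Pontryagin Maximum Principle, with state constraints and terminal equality constraints, for autonomous systems $\dot x=F(x)u$ whose vector fields are bounded, locally of bounded variation (BV), and of bounded divergence. The running cost also has bounded BV coefficients, and the bounded control set need not be convex. The coefficients may jump across a dense family of hypersurfaces and may have a Cantor part. The principle holds for almost every member of any family of local minimizers that has bounded occupation density near the non-smooth set and absolutely continuously distributed boundary data. The singular part of the derivative of the coefficients acts on the adjoint covector through a measure directed along the normal given by Alberti's rank-one theorem, and the maximized Hamiltonian is constant. This extends the law of refraction to BV control systems.

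## I. INTRODUCTION

In [1], [2], Sussmann extended the maximum principle with state constraints to vector fields that need not be continuous in the state. His proof rests on topological set separation (see [3] for recent work on this method), and it has two requirements. The fields must be integrally continuous. The reference field must also have a "variational generator," which is an integrable generalized derivative along the reference trajectory.

The second requirement fails when the trajectory crosses a surface on which the reference field jumps, as in the refraction of light. Hybrid principles [4], [5], [6] treat finitely many switchings or crossings of regular interfaces, and [7] treats systems whose flow maps are assumed to have generalized differentials. These results do not supply an adjoint equation for a general BV field.

BV fields with bounded divergence have flows, by Ambrosio's extension [9] of the DiPerna–Lions theory [8]. But these flows are defined only almost everywhere and can be discontinuous, so the topological argument is unavailable. We prove a maximum principle in this class. Its adjoint equation is
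$$d\pi=-\nabla_xH\,dt+\omega\,d\nu+\eta(\gamma(t))\,d\kappa .$$
Here $\gamma$ is the trajectory, $\nabla_xH$ involves only the absolutely continuous part of the derivative of the coefficients, and $\omega\,d\nu$ is the usual state-constraint term. The scalar measure $\kappa$ is carried by the times at which $\gamma$ meets the singular set, and $\eta$ is Alberti's normal [10] to that set. No stratification of the singular set, transversality, or finiteness of the number of crossings is assumed.

Like the theory of BV flows, the result is an almost-everywhere statement. It concerns families of minimizers with bounded occupation density near the non-smooth set and absolutely continuously distributed boundary data, for autonomous systems that are linear in a control taken from a bounded set. It says nothing about a prescribed single trajectory, so it does not contain [1] or the hybrid principles.

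The closest results known to us are those of Figalli and Mandorino [11] on minimizers of mechanical Lagrangians with Sobolev potentials, and of Bianchini and De Nitti [12] on differentiability in measure of the flow of one BV field. In our problem each trajectory has its own control, and hence its own field. Moreover, terminal equalities must be met exactly, which differentiability in measure does not ensure.

Section II collects the background. In §III we introduce variational generators with a singular part and prove that they exist along almost every trajectory. In §IV we study the flows of the resulting discontinuous fields. The main theorem is stated and proved in §V.

*Remark 1.1:* We magnify the field around a trajectory and average over the scale, as is done for the order-two densities of [15]. In the limit, the singular part of the derivative is dominated by a measure in time multiplied by Lebesgue measure in space. If no multiplier exists, there are improving variations that are almost tangential at the singular times. We realize them by the time change of Dubovitskii and Milyutin [18] and show that they improve the cost for nearly all neighboring boundary data. This can happen only on a null set of data.

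The flow estimates use the anisotropic rescaling of Bouchut [16] and Ambrosio [9], and Lipschitz truncation [17]. Maximal functions were used for Sobolev flows in [13]. Our families are a variant of the plans of [14]. ∎

## II. NOTATIONAL PRELIMINARIES AND BACKGROUND

We write $B_R$ for the open ball of radius $R$ about $0$, $|E|$ for Lebesgue measure, and $\operatorname{av}_E$ for the mean over $E$. Covectors are identified with vectors, and $a\otimes\eta$ is the map $h\mapsto(\eta\cdot h)a$. The closed unit ball of $\mathbb R^m$ is $Y$; for $m=0$ it is a point of measure one.

**BV functions.** If $F$ is a matrix-valued $BV_{\rm loc}$ function on $\mathbb R^n$, write $DF=\nabla F\,dx+D^sF$ with $D^sF$ singular. Alberti's rank-one theorem [10] says that
$$D^sF=(A\otimes\eta)\,|D^sF|,\qquad |A|=|\eta|=1,$$
where $A(x)$ is a matrix of the same size as $F$ and $\eta(x)\in\mathbb R^n$. A *normal structure* for $F$ is a pair $(\Sigma,\eta)$, where $\Sigma$ is a Lebesgue-null Borel set carrying $|D^sF|$ and $\eta$ is a Borel choice of this unit vector. If the columns of $F$ are vector fields with bounded divergence, then, $|D^sF|$-a.e.,
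$$\eta\cdot Au=0\quad\text{for all }u. \tag{1}$$
We call $x$ *regular* if it is a Lebesgue point of $F$ with value $F(x)$ and $\delta^{-n}|DF-\nabla F(x)\,dx|(x+B_\delta)\to0$. Almost every point is regular [21].

**Maximal functions.** The Hardy–Littlewood operator on $\mathbb R^d$ satisfies $|\{\mathcal Mg>c\}|\le C_d\|g\|_1/c$. If $W$ is Lipschitz on $\bar B_1$ and $|DW|\le g$ there, then (cf. [17])
$$|W(w)-W(w')|\le C_d|w-w'|\,(\mathcal Mg(w)+\mathcal Mg(w')),\qquad w,w'\in\bar B_1. \tag{2}$$

**Convex combinations.** If nonnegative random variables $X_k$ are bounded in $L^1$, there are $X_k'\in\operatorname{conv}(X_k,X_{k+1},\dots)$ converging almost surely to a finite limit [19, Lemma A1.1]. By a diagonal argument, the same coefficients can serve for countably many sequences.

**Scale means.** For $G\ge0$ on $(0,1)$, put $\mathsf E^\alpha G=\int_0^1G(\delta)\,\alpha\delta^{\alpha-1}d\delta$. A *scale mean* is a sequence $(\mathsf E_k)$ in which $\mathsf E_k$ is a finite convex combination of the $\mathsf E^\alpha$ with $0<\alpha\le1/(k+1)$. We write
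$$\overline{\mathsf E}G=\limsup_k\mathsf E_kG .$$
Functions defined only for small $\delta$ are extended by zero.

Suppose $G$ is bounded on each interval $[\delta_0,1)$ and $\overline{\mathsf E}G<\infty$. Then $\overline{\mathsf E}(\epsilon G)=0$ for every bounded $\epsilon(\delta)\ge0$ that tends to $0$ with $\delta$. For $0<s<1$ we have $\mathsf E^\alpha[G(s\delta)]=s^{-\alpha}\int_0^sG(\delta)\alpha\delta^{\alpha-1}d\delta$. Consequently
$$\mathsf E_k[G(s\delta)]-\mathsf E_kG\to0,\qquad \overline{\mathsf E}\int_0^1G(s\delta)\,ds\le\overline{\mathsf E}G. \tag{3}$$

*Lemma 2.1:* Let $V:\mathbb R^n\times\mathbb R^m\to[-\infty,\infty]$ be Lebesgue measurable. Let $\Delta(\zeta,\delta,\rho)$ be the fraction of $\zeta+\delta(B_\rho\times Y)$ on which $V\ge V(\zeta)$. For any scale mean, the points $\zeta$ with
$$\lim_{\rho\downarrow0}\overline{\mathsf E}\,\Delta(\zeta,\cdot,\rho)=0 \tag{4}$$
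form a null set.

*Proof.* We may take $V$ Borel. Let $N$ be a bounded measurable set on which (4) holds along $\rho=1/j$. For any two points, either $V(\zeta')\ge V(\zeta)$ or the reverse inequality holds. Since $B_\rho\times Y$ is symmetric,
$$\int_N\Delta\,d\zeta\ge\tfrac12\operatorname{av}_{v\in\delta(B_\rho\times Y)}|N\cap(N+v)|\longrightarrow\tfrac12|N|\qquad(\delta\to0).$$
As $0\le\Delta\le1$, the reverse Fatou lemma gives $\int_N\overline{\mathsf E}\Delta\,d\zeta\ge|N|/2$. Letting $\rho=1/j\to0$ gives $|N|=0$. ∎

## III. VARIATIONAL GENERATORS WITH A SINGULAR PART

In this section $F:\mathbb R^n\to\mathbb R^{n\times r}$ is bounded, Borel and $BV_{\rm loc}$, its columns have bounded divergence, and $(\Sigma,\eta)$ is a normal structure. The Borel set $U\subset\mathbb R^r$ lies in the unit ball.

**Diffuse families.** A *pair* $(\gamma,u)$ consists of a measurable $u:[0,T]\to U$ and an absolutely continuous $\gamma$ with $\dot\gamma=F(\gamma)u$ a.e. A *family* is a finite Borel measure $\mathbf P$ on $C^0\times L^1$ carried by pairs.

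*Definition 3.1:* The family $\mathbf P$ is *diffuse* for $F$ if there are an open set $\mathcal O$ and a constant $C_0$ such that $F$ is $C^1$ near every point outside $\mathcal O$, and
$$\int\!\!\int_0^T\mathbf 1_E(\gamma(t))\,dt\,d\mathbf P\le C_0|E|\quad\text{for all Borel }E\subset\mathcal O .$$

One may take $\mathcal O=\mathbb R^n$. A smaller $\mathcal O$ allows the trajectories to focus, or to follow the boundary of an obstacle, in the smooth region.

**Generators.** Suppose $\gamma(t)$ is regular for a.e. $t$. Define
$$L(t)h=(\nabla F(\gamma(t))h)\,u(t),\qquad r_\delta(t,h)=\frac{F(\gamma(t)+\delta h)-F(\gamma(t))}{\delta}\,u(t)-L(t)h .$$
A *test function* is an upper semicontinuous $\Theta(t,h,X)\ge0$ that vanishes for $h$ outside a bounded set and is a seminorm in $X$. A seminorm of a measure has its usual meaning. When a unit vector $\eta$ is given, $\max_a$ denotes the maximum over $a\perp\eta$, $|a|\le1$.

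*Definition 3.2:* Let $\mu\ge0$ be a finite measure on $[0,T]$ carried by $\gamma^{-1}(\Sigma)$, and put $\eta_t=\eta(\gamma(t))$. The triple $(L,\eta_t,\mu)$ is a *variational generator* along $(\gamma,u)$, for a given scale mean, if $\gamma(t)$ is regular for a.e. $t$, $L$ is integrable, and every test function satisfies
$$\overline{\mathsf E}\int_0^T\!\!\int\Theta(t,h,D_hr_\delta)\,dt\le\int\!\!\int\max_a\Theta(t,h,a\otimes\eta_t)\,dh\,d\mu(t). \tag{5}$$

*Lemma 3.3:* For a variational generator and a test function whose last argument is a vector,
$$\overline{\mathsf E}\int_0^T\!\!\int\Theta(t,h,r_\delta)\,dh\,dt\le\int\!\!\int|\eta_t\cdot h|\max_a\Theta(t,h,a)\,dh\,d\mu(t). \tag{6}$$

*Proof.* In the sense of distributions in $h$, we have $\frac{d}{ds}(s\,r_{s\delta})=(D_hr_{s\delta})h$. When $\gamma(t)$ is regular, $s\,r_{s\delta}\to0$ in $L^1_{\rm loc}$ as $s\to0$, and $D_hr_{s\delta}$ stays locally bounded as a measure. Hence $r_\delta\,dh=\int_0^1(D_hr_{s\delta})h\,ds$. Apply (3), and then (5) with the test function $\Theta(t,h,Xh)$. ∎

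*Theorem 3.4:* If $\mathbf P$ is diffuse and its trajectories lie in a bounded set, there is a scale mean for which $\mathbf P$-almost every pair has a variational generator.

*Proof.* By diffuseness, for almost every pair, $\gamma(t)$ is regular for a.e. $t$ and $L$ is integrable.

*Step 1: limits.* Define a measure on $[0,T]\times\mathbb R^n$ by
$$\sigma_\delta(dt\times E)=\delta^{-n}|D^sF|(\gamma(t)+\delta E)\,dt .$$
Fix $R$. For all small $\delta$, the times with $\gamma(t)\notin\mathcal O$ do not contribute to $\sigma_\delta$ on $\{|h|\le R\}$. Fubini's theorem then gives, for Borel $\chi\ge0$,
$$\int d\mathbf P\int_{|h|\le R}\chi(\gamma(t)+\delta h)\,d\sigma_\delta\le C_0|B_R|\int_{\mathcal B}\chi\,d|D^sF|, \tag{7}$$
where $\mathcal B$ is a fixed large ball. Continuity of translations in $L^1$, together with continuity of $\nabla F$ near the complement of $\mathcal O$, gives
$$\int d\mathbf P\int_0^T\!\!\int_{B_R}|\nabla F(\gamma(t)+\delta h)-\nabla F(\gamma(t))|\,dh\,dt\to0\qquad(\delta\to0). \tag{8}$$
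For bounded $\chi$, both left sides are bounded on $0<\delta<1$.

Choose bounded continuous $A^j,\eta^j$ such that $\chi_j=|A-A^j|+|\eta-\eta^j|$ satisfies $\int_{\mathcal B}\chi_j\,d|D^sF|\le2^{-j}$. Apply the convex-combination lemma to the $\mathsf E^{1/(k+1)}$-means of the following functions of $\gamma$:

- the inner integrals in (7), with $\chi=\chi_j$ and $R\in\mathbb N$;
- the inner integrals in (8), with $R\in\mathbb N$;
- the $\sigma_\delta$-integrals of a countable set of nonnegative functions determining vague convergence.

By Fatou's lemma, we obtain a scale mean with the following properties for almost every $\gamma$. The measures $\mathsf E_k\sigma_\delta$ converge vaguely to a Radon measure $\sigma$. The means of the inner integral in (8) tend to $0$. Finally,
$$\lim_j\lim_k\mathsf E_k\int_{|h|\le R}\chi_j(\gamma(t)+\delta h)\,d\sigma_\delta=0. \tag{9}$$

*Step 2: the direction.* For continuous $\chi\ge0$, (7) and Fatou's lemma imply
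$$\int d\mathbf P\int_{|h|<R}\chi(\gamma(t))\,d\sigma\le C_0|B_R|\int_{\mathcal B}\chi\,d|D^sF| .$$
This is an inequality between finite measures, so it extends to Borel $\chi$. Hence, almost surely, $\sigma$ is carried by $\{\gamma(t)\in\Sigma\}$, and $\int_{|h|<R}\chi_j(\gamma(t))\,d\sigma\to0$.

Approximating $(A,\eta)$ by $(A^j,\eta^j)$ and using (9), we conclude that
$$\mathsf E_k\int f\big(t,h,(A,\eta)(\gamma(t)+\delta h)\big)\,d\sigma_\delta\to\int f\big(t,h,(A,\eta)(\gamma(t))\big)\,d\sigma \tag{10}$$
for compactly supported Lipschitz $f$. The corresponding $\limsup$ inequality follows for compactly supported upper semicontinuous $f\ge0$.

*Step 3: the shape of $\sigma$.* We have $\sigma_\delta(dt\times sE)=s^n\sigma_{s\delta}(dt\times E)$. By (3), $\sigma$ is homogeneous of degree $n$ in $h$. Put $\mu=2\sigma(\cdot\times B_1)/|B_1|$ and disintegrate $\sigma=\mu(dt)\,\sigma^t(dh)$. For $\mu$-a.e. $t$, the measure $\sigma^t$ is homogeneous of degree $n$ and $\sigma^t(B_1)=|B_1|/2$.

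The derivative of $h\mapsto\delta^{-1}F(\gamma(t)+\delta h)-\nabla F(\gamma(t))h$ is curl-free. Its absolutely continuous part vanishes in the limit, by Step 1. So (10) gives
$$\int A(\gamma(t))\,\big((\eta_t)_i\,\partial_{h_j}f-(\eta_t)_j\,\partial_{h_i}f\big)\,d\sigma=0$$
for all $i,j$ and all smooth compactly supported $f(t,h)$. Since $A\ne0$, the measure $\sigma^t$ is invariant under translations orthogonal to $\eta_t$, for $\mu$-a.e. $t$.

Thus $\sigma^t$ is the product of Lebesgue measure on $\eta_t^\perp$ and a measure on $\mathbb R\eta_t$ that is homogeneous of degree one. The latter has no atom at $0$ and has constant densities $c_\pm$ on the two half-lines. Our normalization gives $c_++c_-=1$. Therefore
$$\sigma\le\mu\otimes dh. \tag{11}$$

The singular part of $D_hr_\delta\,dt$ is $(Au(t)\otimes\eta)\,\sigma_\delta$, with $A,\eta$ evaluated at $\gamma(t)+\delta h$. By (1),
$$\Theta(t,h,Au(t)\otimes\eta)\le\max_a\Theta(t,h,a\otimes\eta),$$
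and the right side is upper semicontinuous in $(t,h,\eta)$. Now (5) follows from Step 1, (10) and (11). ∎

## IV. DISCONTINUOUS VECTOR FIELDS

**Lipschitz estimates on large sets.** We call a field *smooth* if it is measurable in time and smooth in space, and it and its space derivatives are locally bounded by integrable functions of time. Its flow, starting at the left end of the time interval, is denoted by $X_s$.

*Lemma 4.1:* Let $Z$ be a smooth field on $I\times B_2$, where $B_2\subset\mathbb R^d$, and put $\mathfrak m=\int_I\int_{B_2}(|Z|+|DZ|)$. There is a compact $E\subset\bar B_1$ with $|B_1\setminus E|\le C_d\mathfrak m$ such that trajectories from $E$ stay in $\bar B_{3/2}$ and every $X_s$ is $\frac32$-Lipschitz on $E$.

*Proof.* Fix a partition $s_0<\dots<s_l$ of $I$. We construct maps $Y_j$ on $\bar B_1$ such that $Y_j-\mathrm{id}$ is $\frac12$-Lipschitz and bounded by $\frac12$. Let $Y_0=\mathrm{id}$. Given $Y_0,\dots,Y_{j-1}$, put
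$$W_j(w)=\sum_{i<j}\int_{s_i}^{s_{i+1}}Z(s,Y_iw)\,ds,\qquad g_j(w)=\sum_{i<j}\int_{s_i}^{s_{i+1}}(|Z|+2|DZ|)(s,Y_iw)\,ds,$$
and extend $g_j$ by zero. Then $|W_j|\le g_j$ and $|DW_j|\le g_j$. Each $Y_i$ has a $2$-Lipschitz inverse, so $\|g_j\|_1\le2^{d+1}\mathfrak m$.

Let $E_j=\{w\in\bar B_1:\mathcal Mg_j(w)\le c_d\}$. If $c_d$ is small enough, then by (2) and continuity of $W_j$, the restriction of $W_j$ to $E_j$ is $\frac12$-Lipschitz and bounded by $\frac12$. Extend it by Kirszbraun's theorem and project onto $\bar B_{1/2}$. This defines $Y_j-\mathrm{id}$.

The compact sets $E_j$ decrease, and $|B_1\setminus E_l|\le C_d\mathfrak m$. For $w\in E_l$ and all $j<l$,
$$Y_{j+1}w=Y_jw+\int_{s_j}^{s_{j+1}}Z(s,Y_jw)\,ds .$$
This is Euler's scheme. Let the mesh tend to zero, and take for $E$ a Hausdorff limit of the sets $E_l$. (If one of them is empty, take $E=\emptyset$.) Measure is upper semicontinuous under this convergence, and the Euler polygons converge to the trajectories. ∎

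*Lemma 4.2:* Let $\Omega\subset\mathbb R^d$ be bounded and open, $\Omega_0\subset\Omega$ compact, $\Lambda$ an invertible matrix, and $\epsilon>0$. There is $K=K(\Omega_0,\Omega,\Lambda,\epsilon)$ with the following property. Suppose $Z$ is smooth on $I\times\Omega$ and $\int_I\sup|\operatorname{div}Z|\,ds\le\log c$. Let $E_0$ be the set of points whose trajectories stay in $\Omega_0$. Then every $X_s$ is $K$-Lipschitz on a compact set $E\subset E_0$, independent of $s$, with
$$|E_0\setminus E|\le\epsilon+C_d\,c\int_I\!\int_\Omega|\Lambda\,DZ\,\Lambda^{-1}| .$$

*Proof.* A linear change of variables reduces us to $\Lambda=\mathrm{id}$. Choose $r>0$ so that $\Omega$ contains the $6r$-neighborhood of $\Omega_0$. Let $\Omega_1$ be the open $3r$-neighborhood. For $w\in\Omega_1$, let $I_w\subset I$ be the interval up to the first exit from $\Omega_1$, and put
$$\mathfrak m(w)=r^{-d}\int_{I_w}\!\int_{B_{2r}}\Big(|DZ(s,X_sw+v)|+\frac{|Z(s,X_sw+v)-Z(s,X_sw)|}r\Big)dv\,ds .$$
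The flow is injective with Jacobian at least $1/c$. Hence $\int_{\Omega_1}\mathfrak m\le C_d\,c\int_I\int_\Omega|DZ|$.

Tile $\mathbb R^d$ by cubes of diameter $r$. In each cube $Q$ meeting $\Omega_0$, choose $w_Q$ with $\mathfrak m(w_Q)\le\operatorname{av}_Q\mathfrak m$. Apply Lemma 4.1 on $I_{w_Q}$ to the field
$$v\mapsto r^{-1}\big(Z(s,X_sw_Q+rv)-Z(s,X_sw_Q)\big).$$
We obtain a compact $E_Q\subset Q$ with $|Q\setminus E_Q|\le C_d\int_Q\mathfrak m$, whose trajectories stay within $3r/2$ of $X_sw_Q$ on $I_{w_Q}$. If $X_sw_Q$ leaves $\Omega_1$, then $E_Q\cap E_0=\emptyset$. Otherwise the flow is $\frac32$-Lipschitz on $E_Q$ throughout $I$.

Take the union of the sets $E_Q\cap E_0$, and remove a fixed open layer around the faces of the cubes, of measure less than $\epsilon$. Points in different cubes are now a fixed distance apart, and their trajectories stay in $\Omega_0$. This gives $K$. ∎

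**Fields with a variational generator.** The next result is the main estimate. Its constant does not depend on the time change $\tau$.

*Proposition 4.3:* Fix a finite measure $\mu\ge0$ on $[0,T]$, a Borel field of unit vectors $\eta_t$, and numbers $c\ge1$, $\theta>0$. There is $K$ with the following property.

Let $\tau:[0,S]\to[0,T]$ be continuous, nondecreasing and onto, and let $0\le q\in L^1(\mu)$. For small $\delta$, let $Z_\delta(s,e,y)\in\mathbb R^n$ be jointly Borel, for $e\in\mathbb R^n$ and $|y|<3$. Assume that each $Z_\delta$ is of class $L^1_s(BV_{\rm loc})$, is locally bounded by integrable functions of $s$, and satisfies $\int\|\operatorname{div}_eZ_\delta\|_\infty\,ds\le\log c$.

Assume also that, for all compact intervals $I\subset[0,T]$, compact sets $C\subset\mathbb R^n$ and seminorms $N$,
$$\begin{aligned}
\overline{\mathsf E}\iiint N(D_eZ_\delta)&\le|C|\int_I\max_aN(a\otimes\eta_t)\,d\mu,\\
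\overline{\mathsf E}\iiint N(Z_\delta)&\le\int_I\!\int_C(|\eta_t\cdot e|+q)\max_aN(a)\,de\,d\mu,\\
\overline{\mathsf E}\iiint|D_yZ_\delta|&\le|C|\int_Iq\,d\mu,
\end{aligned} \tag{12}$$
where $\iiint$ means integration over $\tau^{-1}(I)\times C$ and averaging over $y\in2Y$.

Then there are compact sets $E_\delta\subset\bar B_1\times Y$ and solutions
$$\dot e=Z_\delta(s,e,y),\qquad e(0)=z,\qquad (z,y)\in E_\delta,$$
that are bounded by $K$ and are $K$-Lipschitz in $(z,y)$ for the supremum norm. Moreover, $|(\bar B_1\times Y)\setminus E_\delta|\le\ell(\delta)$ for a measurable $\ell$ with
$$\overline{\mathsf E}\,\ell\le\theta+K\int q\,d\mu .$$

*Proof.* In Steps 1 and 2 we treat a smooth field $Z$. We bound the measure of the discarded initial points by a constant plus a fixed finite positive combination of integrals of the kinds in (12). We call this bound $\ell(Z)$, and we estimate $\overline{\mathsf E}\,\ell(Z_\delta)$ along the way. Step 3 removes smoothness.

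For $0<\beta<1$, choose a unit-vector step function $\eta'$ such that $d=|\eta-\eta'|$ satisfies $\int d^2d\mu\le\beta^2$. Interior breakpoints of step functions are always chosen off the atoms of $\mu$. Then
$$\int\frac{(\beta+d)^2}{\beta}\,d\mu\le2\beta(\|\mu\|+1). \tag{13}$$
Partitions of $[0,T]$ are lifted to $[0,S]$ through $\tau$.

*Step 1: confinement.* Let $I_1,\dots,I_J$ be the intervals of $\eta'$. On the $i$-th interval put
$$\|e\|_i=|e|+|\eta'\cdot e|/\beta,\qquad R_i=(4/\beta)^i,\qquad Q_i=\{\|e\|_i\le2R_i\}.$$
Points of $Q_{i-1}$, or of $\bar B_1$ when $i=1$, satisfy $\|e\|_i\le R_i$. So a trajectory from $\bar B_1$ stays in the ball of radius $K_1=2R_J$ unless, for some $i$, the integral of $\mathbf 1_{Q_i}\|Z\|_i$ along it over the $i$-th interval is at least $R_i$.

To estimate that integral, take a finer partition and a second unit-vector step approximation $\eta''$ of $\eta$. On each piece of $I_i$, the set $Q_i$ lies in the cylinder
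$$C=\{|\eta''\cdot e|\le b,\ |\Pi e|\le2R_i\},\qquad b=2R_i(\beta+|\eta''-\eta'|),$$
where $\Pi$ projects onto $(\eta'')^\perp$. Let $\bar Z$ be the mean of $Z$ over the cross-sections of $C$. It depends on $e$ only through $\eta''\cdot e$. The one-dimensional Sobolev inequality gives, on $C$,
$$\|Z\|_i\le W+\|Z-\bar Z\|_i,\qquad W(s,y)=\operatorname{av}_C\big(\|Z\|_i+2b\,\|D_eZ\,\eta''\|_i\big).$$
Poincaré's inequality on the cross-sections gives
$$\int_C\|Z-\bar Z\|_i\le C'\int_C|D_eZ\,\Pi| .$$
Here and below, $C'$ may depend on $c,\beta,J$ and the dimensions, but not on the finer partition.

By Chebyshev's inequality and the Jacobian bound, the initial points $(z,y)$ that are not confined have measure at most
$$\sum_iR_i^{-1}\int_{\tau^{-1}(I_i)}\int_Y\Big(|B_1|\,W+c\,C'\int_C|D_eZ\,\Pi|\Big)dy\,ds. \tag{14}$$
For $a\perp\eta$ with $|a|\le1$, and $e\in C$, we have
$$\|a\|_i\le1+d/\beta,\qquad|(a\otimes\eta)\Pi|\le|\eta-\eta''|,$$
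$$|\eta\cdot e|\le b+8R_i|\eta-\eta''|,\qquad b\le2R_i(\beta+d+|\eta-\eta''|).$$
By (12) and (13), the $\overline{\mathsf E}$-mean of (14), evaluated on $Z_\delta$, is therefore at most
$$C_{n,m}\,\beta(\|\mu\|+1)+C'\int(|\eta-\eta''|+q)\,d\mu .$$
Choose first $\beta$ and then $\eta''$ so that this is at most $\theta/2+C'\int q\,d\mu$. The radius $K_1$ is now fixed.

*Step 2: Lipschitz dependence.* Choose a new, smaller $\beta$ and a new $\eta'$ satisfying (13). On each of its intervals apply Lemma 4.2 to the field $(Z,0)$ in the variables $(e,y)$, with
$$\Omega_0=\bar B_{K_1}\times Y,\qquad\Omega=B_{K_1+1}\times\operatorname{int}(2Y).$$
Let $\Lambda$ multiply the direction $\eta'$ by $1/\beta$ and fix its orthogonal complement. Then
$$|\Lambda(a\otimes\eta)\Lambda^{-1}|\le(1+d/\beta)(\beta+d).$$
Pull the discarded sets back to time $0$, which multiplies their measure by at most $c$. By (12) and (13), the resulting bound has $\overline{\mathsf E}$-mean at most
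$$c\sum\epsilon+C_{n,m}\,c^2|\Omega|\Big(\beta(\|\mu\|+1)+\beta^{-1}\int q\,d\mu\Big),$$
where the sum runs over the intervals. Choose $\beta$ and then $\epsilon$ so that the terms without $q$ total at most $\theta/2$. On the remaining initial points, the Lipschitz constant is bounded by the product of the finitely many constants from Lemma 4.2. All choices depend only on $\mu,\eta,c,\theta$ and the dimensions. This determines $K$.

*Step 3: removal of smoothness.* Fix $\delta$, and let $Z^j$ be mollifications of $Z=Z_\delta$ in $(e,y)$. The integrals defining $\ell$ are over compact sets, so Jensen's inequality gives $\limsup_j\ell(Z^j)\le\ell(Z)$.

Push Lebesgue measure on the retained set for $Z^j$ forward to the triples $(z,y,e(\cdot))$. These measures live on a fixed compact set; let $\mathbf Q$ be a weak limit. Its mass is at least $|B_1\times Y|-\ell(Z)$. Its $(z,y)$-marginal is at most Lebesgue measure, and each $(e(s),y)$-marginal is at most $c$ times Lebesgue measure. Its support is the graph of a $K$-Lipschitz map bounded by $K$.

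For continuous $G$, passing to the limit gives
$$\int\sup_s\Big|e(s)-z-\int_0^sG(s',e(s'),y)\,ds'\Big|\,d\mathbf Q\le c\,\|Z-G\|_{L^1([0,S]\times\Omega_0)} .$$
Replacing $G$ by $Z$ on the left adds at most the same amount. Letting $G\to Z$, we see that $\mathbf Q$-almost every curve solves the equation exactly. By inner regularity we obtain a compact $E_\delta$, with $\ell(\delta)=\ell(Z_\delta)+\delta$. ∎

## V. THE MAXIMUM PRINCIPLE

For *boundary data* $(\bar x,\bar y)\in\mathbb R^n\times\mathbb R^m$, where $m=0$ is allowed, consider the problem
$$\text{minimize}\quad\varphi(\gamma(T))+\int_0^TF_0(\gamma(t))\,u(t)\,dt$$
subject to
$$\dot\gamma=F(\gamma)u,\quad u(t)\in U,\quad g(\gamma(t))\le0\ \text{ on }[0,T],\quad\gamma(0)=\bar x,\quad\psi(\gamma(T))=\bar y .$$
A feasible pair is a *local minimizer* if it is optimal among the feasible pairs that have the same boundary data and a uniformly close trajectory.

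Since $U$ need not be convex, this form includes a drift, and more generally dynamics and running costs $\sum_ia_i(v)f_i(x)$ with $a_i$ continuous on a compact control set. Several state constraints can be combined by taking their maximum.

**The technical hypotheses.**

- **(H1)** $U\subset\mathbb R^r$ is bounded and Borel.
- **(H2)** The matrix $F$ and the row $F_0$ are bounded, Borel and $BV_{\rm loc}$ on $\mathbb R^n$. The columns of $F$ have divergence in $L^\infty$. The pair $(\Sigma,\eta)$ is any normal structure for the stacked matrix $(F_0;F)$.
- **(H3)** The functions $\varphi,g$ are locally Lipschitz, and $\psi:\mathbb R^n\to\mathbb R^m$ is $C^1$.
- **(H4)** $\mathbf P$ is a family of pairs, diffuse for $(F_0;F)$, almost every member of which is a local minimizer for its own boundary data.
- **(H5)** The law of $(\gamma(0),\psi(\gamma(T)))$ under $\mathbf P$ is absolutely continuous on $\mathbb R^{n+m}$.

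We write $\partial$ for Clarke's gradient [20]. The set $\partial^>g(x)$ is the convex hull of all limits of $\omega_j\in\partial g(x_j)$ with $x_j\to x$ and $g(x_j)>0$. The Hamiltonian is
$$H_{\pi_0}(x,u,p)=p\cdot F(x)u-\pi_0F_0(x)u,$$
and $\nabla_xH_{\pi_0}$ is computed from $\nabla F$ and $\nabla F_0$.

***Theorem 5.1:*** *Assume (H1)–(H5). For $\mathbf P$-almost every $(\gamma,u)$ there exist*

1. *a number $\pi_0\ge0$ and a vector $\lambda\in\mathbb R^m$;*
2. *a finite measure $\nu\ge0$ carried by $\{t:g(\gamma(t))=0\}$, and a Borel function $\omega$ with $\omega(t)\in\partial^>g(\gamma(t))$ for $\nu$-a.e. $t$;*
3. *a finite signed measure $\kappa$ carried by the Lebesgue-null set $\{t:\gamma(t)\in\Sigma\cap\mathcal O\}$, with $\mathcal O$ as in Definition 3.1;*
4. *a function $\pi:[0,T]\to\mathbb R^n$ of bounded variation;*

*such that the following hold.*

*I. Adjoint equation:*
$$d\pi=-\nabla_xH_{\pi_0}(\gamma(t),u(t),\pi(t))\,dt+\omega(t)\,d\nu+\eta(\gamma(t))\,d\kappa .$$

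*II. Maximization and constancy: there is a constant $H_*$ such that, for a.e. $t$,*
$$H_{\pi_0}(\gamma(t),u(t),\pi(t))=\sup_{v\in U}H_{\pi_0}(\gamma(t),v,\pi(t))=H_* .$$

*III. Transversality: $-\pi(T+)\in\pi_0\,\partial\varphi(\gamma(T))+\lambda\cdot D\psi(\gamma(T))$, where $\pi(T+)$ includes any atom of $d\pi$ at $T$.*

*IV. Nontriviality: $\pi_0+|\lambda|+\|\nu\|>0$.*

*Remark 5.2:* The measure $\kappa$ does not appear in IV, so it cannot by itself make a multiplier nontrivial.

At a time $t\in(0,T)$ that is not an atom of $\nu$, condition I says that the components of $\pi$ orthogonal to $\eta(\gamma(t))$ are continuous. If $(F_0;F)\circ\gamma$ has one-sided limits at $t$, condition II passes to the limit, and the two one-sided maximized Hamiltonians are equal. These two statements are Snell's law. The theorem also gives their counterpart on the Cantor part. ∎

**Proof of Theorem 5.1.**

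*Step 0: reductions.* Add a state $x_0$ with $\dot x_0=F_0(x)u$, and use the terminal cost $x_0+\varphi(x)$. Distribute $x_0(0)$ uniformly on $[0,1]$, independently of the pair. This preserves the divergence bound, (H4) and (H5), with normal structure $(\mathbb R\times\Sigma,(0,\eta))$. In the conclusion for the new problem, the $x_0$-component of the adjoint is the constant $-\pi_0$. So we may assume $F_0=0$.

We may also rescale so that $U\subset\bar B_1$, and replace $\Sigma$ by $\Sigma\cap\mathcal O$. Then $\gamma^{-1}(\Sigma)$ is Lebesgue-null for almost every pair. By countable decomposition, we may assume that the trajectories lie in a bounded set. Fix the scale mean of Theorem 3.4.

For $\mathcal N$ in a countable base of open sets of $C^0$, let $V_{\mathcal N}(\bar x,\bar y)$ be the infimum of the cost over feasible pairs with trajectory in $\mathcal N$. Its strict sublevel sets are analytic, so it is Lebesgue measurable. By Lemma 2.1 and (H5), for almost every pair the data $\zeta=(\gamma(0),\psi(\gamma(T)))$ violate (4) for every $V_{\mathcal N}$.

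Fix a local minimizer that has a variational generator $(L,\eta_t,\mu)$. Choose $\mathcal N\ni\gamma$ with $V_{\mathcal N}(\zeta)=\varphi(\gamma(T))$. It suffices to show that if I–IV have no solution, then (4) holds for $V=V_{\mathcal N}$.

*Step 1: the linear alternative.* A *variation* consists of $u_1,\dots,u_l\in U$ and bounded measurable functions $b_0,\dots,b_l$, with $b_j\ge0$ for $j\ge1$ and $\int_0^T\sum_{j\ge0}b_j\,dt=0$. Its *response* $h$ solves
$$\dot h=Lh+w,\qquad h(0)=0,\qquad w=b_0\dot\gamma+\sum_{j\ge1}b_jF(\gamma)u_j .$$
The responses form a convex cone. Put $P=D\psi(\gamma(T))$, and let $\dot M=LM$, $M(0)=\mathrm{id}$. Let $\Gamma$ be the disjoint union of the compact sets
$$\{(t,\omega):\omega\in\partial^>g(\gamma(t))\}\quad\text{and}\quad\{T\}\times\partial\varphi(\gamma(T)).$$
In $C(\Gamma)\times\mathbb R^m\times L^1(\mu)$ consider the convex cone
$$\mathcal K=\{(G,\ Ph(T),\ \eta_t\cdot h(t)):\ h\text{ a response},\ G(t,\omega)\ge\omega\cdot h(t)\text{ on }\Gamma\}.$$

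We claim that $(-1,y,0)\in\overline{\mathcal K}$ for every $y$. Otherwise, separation gives a measure $\hat\nu$ on $\Gamma$, a vector $\lambda$, and $f\in L^\infty(\mu)$, which define a functional that is nonnegative on $\mathcal K$ and negative at $(-1,y,0)$. Then $\hat\nu\ge0$ and $(\hat\nu,\lambda)\ne0$.

Let $\pi_0$ be the mass of $\hat\nu$ on the second part of $\Gamma$, and $\pi_0\omega_0$ its first moment there, with $\omega_0\in\partial\varphi(\gamma(T))$. On the first part, let $\nu$ be the time marginal and $\omega(t)$ the conditional barycenter. Put $\kappa=f\mu$ and, with covectors written as rows,
$$\pi(t)=-\Big[(\pi_0\omega_0+\lambda P)M(T)+\int_{[t,T]}\big(\omega\,d\nu+\eta\,d\kappa\big)(s)\,M(s)\Big]M(t)^{-1}.$$
Then I, III and IV hold. By Fubini's theorem, $\int\pi\cdot w\,dt\le0$ for every variation. Taking $l=0$ shows that $\pi\cdot\dot\gamma$ is a.e. constant. Taking $l=1$ and $b_0=-b_1$, with $u_1$ in a countable dense subset of $U$, gives II. This contradicts our assumption and proves the claim.

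*Step 2: choice of the constants.* Fix $0<\theta<1/6$. Apply Proposition 4.3 with
$$\hat\eta_t=\frac{\eta_tM(t)}{|\eta_tM(t)|},\qquad\hat\mu=\Big(\max_t|M|\,|M^{-1}|\Big)\mu,$$
$$\log c=(T+1)\sup_{|v|\le1}\|\operatorname{div}(Fv)\|_\infty+\|\operatorname{tr}L\|_1 .$$
This gives $K$. Let $\mathfrak L\ge1$ bound $|P|$ and all $|\omega|$ on $\Gamma$. Take any $\rho>0$ with
$$\rho K\mathfrak L\max|M|\le\theta. \tag{15}$$
Finally, let $0<\epsilon\le\theta$ be small, depending on $\rho$.

*Step 3: the time change.* Take a simplex containing $3Y$. For each vertex $y$, Step 1 gives a variation whose associated point of $\mathcal K$ is arbitrarily close to $(-1,y,0)$.

In each variation, replace the measures $b_j\,dt$, $j\ge1$, by finite sums of point masses, as follows. Divide $[0,T]$ into short intervals. Divide each of them into finitely many measurable sets on which the bounded function $M^{-1}F(\gamma)u_j$ oscillates little. Move the mass of each set of positive measure to one of its points $t_i\in(0,T)$, chosen so that $\gamma(t_i)$ is regular and $\mu(\{t_i\})=0$. This preserves total mass and changes the response by an arbitrarily small amount in the supremum norm.

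For each point mass, insert a unit interval into the time axis at $t_i$. We obtain an interval $[0,S]$ and a map $\tau:[0,S]\to[0,T]$, with $\dot\tau=0$ on the inserted intervals and $\dot\tau=1$ elsewhere. Define $\bar u$ to be the relevant $u_j$ on each inserted interval and $u\circ\tau$ elsewhere.

For a vertex $y$, define $b_y$ to be the corresponding mass on its own inserted intervals, zero on the other inserted intervals, and $b_0\circ\tau$ elsewhere. Extend $b_y$ affinely in $y$. For $y\in3Y$, we have $\int b_y\,ds=0$, and $b_y\ge0$ on the inserted intervals.

From now on $\gamma$ and $M$ are evaluated at $\tau(s)$, and $L,r_\delta$ are formed with $\bar u(s)$. Let
$$\dot h_y=\dot\tau Lh_y+b_yF(\gamma)\bar u,\qquad h_y(0)=0 .$$
This is affine in $y$. If the approximations were fine enough, then for $y\in3Y$,
$$\omega\cdot h_y(s)\le-\tfrac12\ \text{ whenever }(\tau(s),\omega)\in\Gamma,\qquad|Ph_y(S)-y|\le\epsilon, \tag{16}$$
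and
$$\int\max_{y\in3Y}|\eta_t\cdot h_y(\tau^{-1}t)|\,d\mu(t)\le\epsilon. \tag{17}$$

Consider the equation
$$\frac{dx}{ds}=(\dot\tau+\delta b_y)\,F(x)\bar u. \tag{18}$$
For small $\delta$, the scalar factor is at least $1/2$ on the original intervals, is a nonnegative constant on each inserted interval, and has integral $T$. So every solution of (18) becomes, after reparametrization, a trajectory of the control system on $[0,T]$.

*Step 4: exact solutions.* Substitute $x=\gamma+\delta h$ with $h=h_y+\rho Me$. Equation (18) becomes $\dot e=Z_\delta(s,e,y)$, where
$$Z_\delta=\rho^{-1}M^{-1}\big[(\dot\tau+\delta b_y)\,r_\delta(s,h)+\delta b_yLh\big].$$
Its divergence in $e$ is $(\dot\tau+\delta b_y)\operatorname{div}(F\bar u)-\dot\tau\operatorname{tr}L$, which obeys the required bound for small $\delta$.

We check (12). On the inserted intervals, $r_\delta\to0$ in $BV_{\rm loc}$ because $\gamma(t_i)$ is regular. On the original intervals, the terms carrying a factor $\delta$ have $\overline{\mathsf E}$-mean zero, by (5), (6) and the properties of scale means. The remaining parts of $Z_\delta$, $D_eZ_\delta$ and $D_yZ_\delta$ are
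$$\rho^{-1}M^{-1}r_\delta,\qquad M^{-1}(D_hr_\delta)M,\qquad\rho^{-1}M^{-1}(D_hr_\delta)\,\partial_yh_y .$$
Change variables from $e$ to $h$. On each closed interval between consecutive $t_i$, the resulting weight
$$\rho^{-n}|\det M|^{-1}\operatorname{av}_{y\in2Y}\mathbf 1_{h_y+\rho MC}(h)$$
is upper semicontinuous in $(t,h)$ and has integral $|C|$ in $h$. So (5) and (6) apply. No mass is counted twice, since the $t_i$ are not atoms of $\mu$.

If $a\perp\eta_t$, then $M^{-1}a\perp\hat\eta_t$. Also $\eta_t\cdot h=\eta_t\cdot h_y+\rho\,\eta_tMe$. We obtain (12) for $(\hat\eta,\hat\mu)$, with
$$q(t)=C\rho^{-1}\max_{y\in3Y}|\eta_t\cdot h_y(\tau^{-1}t)| .$$
Here $C$ depends only on $M$ and the dimensions. The maximum also controls $\eta_t\cdot\partial_yh_y$, because $h_y$ is affine in $y$.

By (17), we can fix $\epsilon$ so that $K\int q\,d\hat\mu\le\theta$. Proposition 4.3 then gives solutions of (18),
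$$x(s)=\gamma+\delta\big(h_y(s)+\rho Me(s;z,y)\big),\qquad x(0)=\gamma(0)+\delta\rho z,\qquad(z,y)\in E_\delta,$$
with $|e|\le K$, with $e$ being $K$-Lipschitz in $(z,y)$, and with $\overline{\mathsf E}\,\ell\le2\theta$.

*Step 5: feasibility and cost.* By (15) and (16), the displacement $h=h_y+\rho Me$ satisfies $\omega\cdot h(s)\le-1/3$ whenever $(\tau(s),\omega)\in\Gamma$. In particular, for small $\delta$ and uniformly on $E_\delta$,
$$\varphi(x(S))\le\varphi(\gamma(T))-\delta/4 .$$

The state constraint also holds for all small $\delta$. Suppose that $g(x(s))>0$ for some $s$ and some $(z,y)\in E_\delta$. Apply Lebourg's mean value theorem [20] on the segment from $\gamma$ to $x(s)$, after the last point where $g\le0$. This gives a point $x'$ of the segment with $g(x')>0$, and $\omega'\in\partial g(x')$ with $\omega'\cdot h(s)>0$. If this happened along a sequence $\delta\to0$, a subsequential limit would give $(\tau(s),\omega)\in\Gamma$ and $y\in Y$ with $\omega\cdot h_y(s)\ge-\theta$. This contradicts (16).

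After reparametrization, the trajectories are within $O(\delta)$ of $\gamma$, and hence lie in $\mathcal N$. Therefore $V<V(\zeta)$ at their boundary data.

*Step 6: these data fill most of a box.* Put $\mathcal G(z,y)=\delta^{-1}\big(\psi(x(S))-\psi(\gamma(T))\big)$. By (15), (16) and the continuity of $D\psi$, for small $\delta$ and $(z,y),(z,y')\in E_\delta$,
$$|\mathcal G(z,y)-y|\le3\theta,\qquad|\mathcal G(z,y)-\mathcal G(z,y')-(y-y')|\le3\theta|y-y'| .$$
By Fubini's theorem, the image of $E_\delta$ under $(z,y)\mapsto(z,\mathcal G(z,y))$ has measure at least $(1-3\theta)^m|E_\delta|$. It lies in $\bar B_1\times(1+3\theta)Y$.

The corresponding boundary data are $\zeta+\delta(\rho z,\mathcal G(z,y))$. By Step 5, for small $\delta$,
$$\Delta(\zeta,\delta,\rho)\le C_{n,m}(\theta+\ell(\delta)).$$
Hence $\overline{\mathsf E}\,\Delta(\zeta,\cdot,\rho)\le3C_{n,m}\theta$ for every $\rho$ satisfying (15). Since $\theta$ was arbitrary, (4) holds. This completes the proof. ∎

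*Example 5.3:* The term $\eta\,d\kappa$ can be neither omitted nor restricted to jumps. Let $W\in BV_{\rm loc}(\mathbb R)$ be Borel, with $0\le W\le1$. Minimize $\int_0^1(v^2/2+W(x))\,dt$ subject to $\dot x=v$, $|v|\le4$, with both endpoints fixed. This has our form with $u=(v,v^2/2,1)$.

For $E\in[2,3]$ put $v_E=\sqrt{2(E+W)}$. We have $v^2/2+W\ge v\,v_E-E$, and the integral of the right side depends only on the endpoints. So the solutions of $\dot\gamma=v_E(\gamma)$ are minimizers.

Distribute $(\gamma(0),E)$ uniformly on $[0,1]\times[2,3]$. The occupation density is at most $1/2$, and $\gamma(1)$ increases with $E$ at a rate bounded below. Thus (H4) and (H5) hold. Almost surely $\gamma(1)\notin\Sigma$, and then II–IV force $\pi_0>0$ and
$$\pi(t)=\pi_0\sqrt{2\big(E+W(\gamma(t))\big)}\quad\text{a.e.}$$
If $W$ is continuous, monotone and singular, and is not constant on the range of $\gamma$, then $d\pi$ is a nonzero singular measure without atoms, although $\nabla_xH=0$ a.e. ∎
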